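# The Price of Myopia in Importance-Weighted Adaptive Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive search for sparse targets, sensing effort is usually allocated by minimizing a one-stage convex cost, because the optimal policy is an intractable dynamic program. We determine how much this myopia can lose. Resources are measured by total precision, the sensing budget plus the precision of the prior. For every scene size, prior, set of importance weights and SNR, the sequential myopic policy with twice the total precision (3 dB) has no larger error than the optimal adaptive policy. When the scene contains many targets, the factor falls to 4/3 (1.25 dB). Both constants are best possible. The factor 2 holds for arbitrary observation models, and so also covers greedy variance reduction for independent means with conjugate priors. Batching changes the picture: with $T$ equal stages, the myopic policy can lose a factor $T$ in budget. Capping the growth of effort at each location recovers both constants, up to $1+\epsilon$, in $O(\epsilon^{-2}\log(N/\epsilon))$ stages for $N$ locations. For general observation models, order $\log N$ stages are necessary.

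## I. Introduction

This paper concerns the allocation of a fixed sensing budget over a scene that contains a few targets of unequal importance. The aim is to estimate the target amplitudes with the least importance-weighted squared error. Each measurement improves an estimate and also indicates where later effort should go. A myopic policy accounts only for the first effect. We ask what is lost by ignoring the second.

Bashan, Raich and Hero [2] solved a two-stage version of this problem, and Hitchings and Castañón [5] simplified it by Lagrangian relaxation. Wei and Hero [3] formulated the multistage dynamic program, found it impractical beyond two stages, and replaced it by a sequence of convex problems. Newstadt, Mu, Wei, How and Hero [1] added target classes and importance weights. They proposed myopic policies for a global adaptive (GA) sensor, for local adaptive (LA) sensors, and for a global uniform sensor followed by local ones (GU/LA).

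The existing guarantees compare against uniform sensing or an oracle. Wei and Hero [4] bound the gain of the best two-stage policy and show that it approaches the oracle gain at high SNR. The bounds in [1] concern the oracle and uniform policies, while the myopic policies are assessed by simulation. Bounds for those policies, and their dependence on the scene size and the number of stages, are left there as future work. To our knowledge, no constant-factor comparison with the optimal multistage policy has been available.

General results on greedy methods do not supply one. The guarantees in [6], [7] require diminishing returns, whereas here one measurement can raise the value of the next by an arbitrary factor. They also bound the improvement over the prior, which says little about the remaining error when that error is small. Mussmann [8] bounds the remaining error for linear regression, but there the risk does not depend on the observed values, and the ratio depends on the instance. Guha [9] gives constant-factor policies for a selection objective by linear programming. For estimation, one-step rules are known to be asymptotically optimal as the sample size grows with the prior fixed [10]–[12].

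Let $J^*(\Lambda)$ be the optimal cost with budget $\Lambda$. Let $J^{my}(\Lambda)$ be the common limit of the GA and LA costs as the number of stages grows, and let $A$ be the total prior precision. Our main result is that in every scene

$$J^{my}(2\Lambda+A)\le J^*(\Lambda)\le J^{my}(\Lambda). \tag{1}$$

Thus no amount of planning is worth more than a doubling of $\Lambda+A$. Since $J^{my}$ can be simulated, (1) also locates the optimal cost curve to within 3 dB of total precision. We show that the factor 2 is sharp, that the sharp factor for large scenes is 4/3, and that both can be approached in logarithmically many stages.

Several tools are borrowed. Running minima of indices and follow-the-leader allocations come from bandit theory [13], [14]. Running two policies on the same observations is standard in greedy analysis [7]. The constants 2 and 4/3 also occur in selfish routing [15], and our 4/3 comes from the same quadratic inequality as in [16]. The stage count uses Graham's list-scheduling argument [17].

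Section II gives the model. Section III states the performance bounds and their tightness. Section IV treats policies with few stages, and Section V concludes. The longer proofs are in the appendices.

## II. Model

We use the model of [1], with effort scaled so that the noise variance is one. There are $N$ independent locations. Location $i$ has a class $C_i$ from a finite set, with a known prior that may depend on $i$. Class 1 has amplitude $X_i=0$ and importance $h(1)=0$. A class $c>1$ has amplitude $X_i\sim\mathcal N(\mu_c,\sigma_c^2)$, with $\sigma_c>0$, and importance $h(c)\ge0$. Spending effort $\lambda$ at location $i$ returns $X_i$ plus independent $\mathcal N(0,1/\lambda)$ noise. A policy chooses the efforts in each stage from the earlier measurements. Its cumulative efforts $\lambda_i$ must satisfy $\sum_i\lambda_i\le\Lambda$ on every sample path.

### A. Objective function

Put $H_i=h(C_i)$, and discard any location with $\mathbb EH_i=0$. Let $a_i$ be the largest $\sigma_c^{-2}$ among the classes with $h(c)\Pr(C_i=c)>0$. Put $\alpha_i=\sigma_{C_i}^{-2}$ if $H_i>0$, and $\alpha_i=a_i$ otherwise. The total prior precision is $A=\sum_i a_i$.

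The cost in [1] is the importance-weighted squared error of the class-conditional posterior mean. By [1, Prop. 1] and iterated expectation, it equals

$$J(\boldsymbol\lambda)=\mathbb E\sum_{i=1}^N\ell_i(\lambda_i),\qquad \ell_i(x)=\frac{H_i}{\alpha_i+x}. \tag{2}$$

We write $J^*(\Lambda)$ for the infimum of (2) over all policies, with any number of stages and any division of the budget among them.

To put all policies on one probability space, let $Y_i(x)=X_ix+B_i(x)$, where the $B_i$ are independent Brownian motions. Spending $\lambda$ at a location that has already received $x$ returns $[Y_i(x+\lambda)-Y_i(x)]/\lambda$. Let $\mathcal G_i(x)$ be the right-continuous filtration generated by $Y_i$ up to $x$, the entire paths $Y_j$ for $j\neq i$, and any independent randomization.

Call an allocation *admissible* if each $\lambda_i$ is a finite $\mathcal G_i$-stopping time. Every policy gives an admissible allocation. To decide whether $\lambda_i\le x$, run the policy until it ends or asks to take location $i$ beyond $x$.

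The marginal value of effort at location $i$ is the *index*

$$g_i(x)=\mathbb E\left[\frac{H_i}{(\alpha_i+x)^2}\,\Big|\,\mathcal G_i(x)\right].$$

By independence, the posterior class probabilities depend only on $(x,Y_i(x))$, and they are bounded continuous martingales. Hence $g_i$ is continuous, positive, and tends to zero. For a finite $\mathcal G_i$-stopping time $\tau$ and a $\mathcal G_i(\tau)$-measurable $\xi\ge0$, optional stopping gives

$$\mathbb E\left[\frac{\xi H_i}{(\alpha_i+\tau)^2}\right]=\mathbb E[\xi\, g_i(\tau)]. \tag{3}$$

### B. Myopic policies

The GA policy of [1] spends $\Lambda/T$ in each of $T$ stages. It divides this amount so as to minimize the posterior expectation of the loss in (2), as though the current stage were the last. The LA policy does the same with $M$ sensors, each carrying effort $\Lambda/(MT)$. It assigns them one at a time to the location with the largest expected decrease in loss.

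For $\gamma>0$ and $\Lambda>0$, define

$$\tau_i(\gamma)=\inf\{x\ge0:g_i(x)<\gamma\},\qquad \Gamma=\max\Big\{\gamma:\sum_i\tau_i(\gamma)\ge\Lambda\Big\}.$$

Each $\tau_i$ is nonincreasing and left-continuous, vanishes for large $\gamma$, and tends to infinity as $\gamma\downarrow0$. So the *level* $\Gamma$ is well defined.

**Lemma 1.** Almost surely, no two of the functions $\tau_i$ jump at the same point. Consequently there is a unique allocation with

$$\tau_i(\Gamma+)\le\lambda_i^{my}\le\tau_i(\Gamma),\qquad\sum_i\lambda_i^{my}=\Lambda. \tag{4}$$

In a fixed scene, the cumulative GA allocation converges almost surely to $\boldsymbol\lambda^{my}$ as $T\to\infty$. So does the LA allocation, for any $M$. Their costs converge to $J^{my}(\Lambda):=J(\boldsymbol\lambda^{my})$.

*Proof:* See Appendix A.

## III. Performance Bounds

### A. Arbitrary scenes

The first bound does not use Gaussianity, so we state it for a general *sampling model*. Location $i$ has hidden variables $H_i\ge0$ and $0<\alpha_i\le a_i$, where $a_i$ is a constant and $\mathbb E[H_i/\alpha_i]<\infty$. It also has a sequence of samples, whose joint law with $(H_i,\alpha_i)$ is arbitrary. Locations are independent. The cost is (2), with $\lambda_i$ the number of samples taken. Put

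$$d_i(k)=\ell_i(k)-\ell_i(k+1),\qquad \Delta_i(k)=\mathbb E[d_i(k)\mid\text{first }k\text{ samples at }i].$$

A *greedy rule* always samples a location with the largest current $\Delta_i$. Counts $m_1,\dots,m_N$ are *admissible* if each event $\{m_i\le k\}$ is determined by the first $k$ samples at $i$, all samples elsewhere, and independent randomization. As before, the counts of any policy are admissible.

**Theorem 1.** Let $n>m\ge0$ be integers. Let $n_i$ be the counts of a greedy rule after $n$ samples, and let $m_i$ be admissible counts with $\sum_i m_i\le m$. Then

$$\mathbb E\sum_i\ell_i(n_i)\le\max\left\{1,\frac{m+A}{n-m}\right\}\mathbb E\sum_i\ell_i(m_i).$$

In particular, a greedy rule with at least $2m+A$ samples does as well as every policy with $m$ samples.

*Proof:* See Appendix B.

The proof rests on one observation. Although indices can rise, at most one of them ever exceeds the running minimum of the indices selected so far. This running minimum bounds both the harm of neglecting a location and the benefit of each additional sample.

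**Corollary 1.** In the model of Section II, let $\delta=\Lambda/T$ and suppose $\Lambda>\Lambda'+N\delta$. The LA policy with one sensor, $T$ stages and budget $\Lambda$ has cost at most

$$\max\left\{1,\frac{\Lambda'+N\delta+A}{\Lambda-\Lambda'-N\delta}\right\}J^*(\Lambda'). \tag{5}$$

Moreover, for all $\Lambda>\Lambda'$,

$$J^{my}(\Lambda)\le\max\left\{1,\frac{\Lambda'+A}{\Lambda-\Lambda'}\right\}J^*(\Lambda'). \tag{6}$$

*Proof:* Take the $k$th sample at $i$ to be the path of $Y_i$ on $[(k-1)\delta,k\delta]$, and divide $H_i,\alpha_i,a_i$ by $\delta$. Since $Y_i(k\delta)$ is sufficient, the one-sensor LA policy is a greedy rule. If $\boldsymbol\lambda'$ comes from a policy with budget $\Lambda'$, then the counts $\lceil\lambda_i'/\delta\rceil$ are admissible, sum to at most $\Lambda'/\delta+N$, and have no larger cost. Theorem 1 gives (5), and Lemma 1 gives (6). ∎

This proves (1). With a common target variance $\sigma_0^2$, we have $A=N/\sigma_0^2$. So (1) says that doubling $1+\sigma_0^2\Lambda/N$ compensates for myopia, however rare or important the targets are.

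Theorem 1 also applies to the ordinary Bayes risk in a classical design problem. Suppose the samples at $i$ are square integrable and conditionally i.i.d., with unknown mean $\theta_i$ and variance $V_i$. Suppose the posterior mean of $\theta_i$ after samples $y_1,\dots,y_k$ is $(a_i\mathbb E\theta_i+\sum_jy_j)/(a_i+k)$, with $a_i>0$. This is the form given by conjugate priors [18]. It includes the beta–Bernoulli and gamma–Poisson models, and the normal model with unknown mean and variance.

**Corollary 2.** For independent priors of this form and loss $\sum_ih_i(\hat\theta_i-\theta_i)^2$ with constants $h_i\ge0$, always sample where the expected reduction in posterior risk is largest. After $n\ge2m+\sum_i a_i$ samples, the Bayes risk is at most that of the optimal sequential design with $m$ samples.

*Proof:* Condition on the first $k$ samples at $i$. Let $v$ be the posterior variance of $\theta_i$, and let $\bar V$ be the posterior mean of $V_i$. The next sample has covariance $v$ with $\theta_i$ and variance $v+\bar V$. The regression of $\theta_i$ on that sample is linear with slope $1/(a_i+k+1)$. Hence $v=\bar V/(a_i+k)$. The Bayes risk of any design is therefore (2), with $H_i=h_iV_i$ and $\alpha_i=a_i$. ∎

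In the Bernoulli case, $\Delta_i$ is the statistic used for photon-efficient imaging in [11], where thresholding it was observed to be nearly optimal.

### B. Scenes with many targets

We return to the Gaussian model. Define the *effective number of targets*

$$K=\frac{\mathbb E\big(\sum_i\sqrt{H_i}\big)^2}{\sum_i\mathbb EH_i}.$$

For identically distributed locations, $K=1+(N-1)\bar p_1m_{h,1}^2/m_{h,2}$. Here, as in [1], $\bar p_1$ is the probability of a target, and $m_{h,1},m_{h,2}$ are the first two moments of $\sqrt{h(C_i)}$ given a target. By the Cauchy–Schwarz inequality,

$$J^*(\Lambda')\ge\frac{K\sum_i\mathbb EH_i}{\Lambda'+A}. \tag{7}$$

**Theorem 2.** For all $\Lambda>\Lambda'\ge0$ and $L>0$,

$$J^{my}(\Lambda+L)\le\frac{\Lambda+A}{4(\Lambda-\Lambda')}\,J^*(\Lambda')+\frac1L\sum_i\mathbb EH_i. \tag{8}$$

Consequently, $J^{my}(\Lambda)\le J^*(\Lambda')$ whenever

$$\Lambda+A\ \ge\ \frac43\left(1+K^{-1/2}+K^{-1}\right)(\Lambda'+A). \tag{9}$$

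*Proof:* See Appendix C.

For a fixed prior common to all locations, the factor in (9) is $4/3+O(N^{-1/2})$, uniformly in the SNR.

### C. Tightness of the bounds

**Theorem 3.** Let $0<\epsilon<1$.

(a) Let $0<r'<r<2r'$. There is a two-class prior, common to all locations and with $A=N$, such that for all large $N$,

$$J^{my}(Nr)\ge\left(\frac{1+r}{4(r-r')}-\epsilon\right)J^*(Nr').$$

(b) Let $0<r'<r$. For some $N$ there is a three-class scene with $N+1$ locations and $A\le2N$ such that

$$J^{my}(Nr)\ge\left(\frac{r'}{r-r'}-\epsilon\right)J^*(Nr').$$

(c) There is a three-class scene with $J^{my}\big((1-\epsilon)A/3\big)>J^*(\epsilon A)$.

*Proof:* See Appendix D.

Part (a) matches the coefficient in (8). Taking $r'\ge1/2$ and $1+r=\rho(1+r')$ shows that no factor $\rho<4/3$ suffices in large scenes, even in the Bernoulli–Gaussian model of [3], [4]. Letting $r'\uparrow r$ shows that the cost ratio at *equal* budgets is unbounded. A universal guarantee must therefore be stated in terms of resources.

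Part (b) matches (6) at high SNR for $r\le2r'$. Given $1\le\rho<2$, choose $r'$ so large that $r=\rho(r'+2)<2r'$. Then the myopic policy has at least $\rho$ times the total precision and still does worse. In this scene one location has its own prior and may hold a rare target of overwhelming importance.

Part (c) shows that $A$ cannot be omitted: no fixed multiple of the budget alone suffices at low SNR.

## IV. Search Policies with Few Stages

### A. Global adaptive (GA) policy

Lemma 1 fixes the scene and lets $T$ grow. If $T$ is fixed first, the worst-case loss is at least proportional to $T$.

**Proposition 1.** Let $T\ge3$ and $0<r<Tr'$. Consider two-class scenes with identically distributed locations and $A=N$. The ratio of the $T$-stage GA cost at budget $Nr$ to the optimal three-stage cost at budget $Nr'$ is unbounded over these scenes.

*Proof:* See Appendix D.

The cause is overcommitment. Each stage is spent on the few most promising locations, and the doubtful ones are never revisited.

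### B. Capped global uniform/local adaptive (GU/LA) policy

The remedy is to limit how fast effort grows at any location. We state the policy in the sampling model, with each sensor taking one sample per stage. Let $\underline\Delta_i(k)=\min_{j\le k}\Delta_i(j)$.

> **Algorithm 1** (parameters $n,M,T,\epsilon$)
>
> 1. In the first stage, take $\lceil\epsilon n/N\rceil$ samples at every location.
> 2. In each later stage, let $k_i$ be the current count at $i$. Sort the locations by decreasing $\underline\Delta_i(k_i)$, breaking ties by increasing $i$.
> 3. In that order, assign $1+\lfloor\epsilon k_i\rfloor$ sensors to location $i$ until the sensors or the locations run out. The last location served may receive fewer.

**Theorem 4.** Let $0<\epsilon<1/2$, and let $n,Q,M$ be positive integers with $n\ge N/\epsilon$ and $M\le\epsilon n/Q$. Run Algorithm 1 for

$$T=1+Q+\lceil(1+\epsilon)n/M\rceil$$

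stages. It takes at most $(1+5\epsilon)n$ samples. There is a greedy rule, with counts $n_i$ after $n$ samples, such that on every sample path the algorithm gives location $i$ at least $\min\{n_i,(1+\epsilon)^Q\epsilon n/N\}$ samples.

*Proof:* See Appendix E.

Choose $Q=\lceil\log_{1+\epsilon}(N/\epsilon)\rceil$, any $n\ge\max\{N,Q\}/\epsilon$, and $M=\lfloor\epsilon n/Q\rfloor$. Then the algorithm takes every sample that the greedy rule takes, in $T=O(\epsilon^{-2}\log(N/\epsilon))$ stages.

In the Gaussian model, let each sample carry effort $\Lambda/n$. If only the average of several samples is recorded, the individual samples can be simulated from their conditional law given the average, which does not involve $X_i$. The algorithm uses budget at most $(1+5\epsilon)\Lambda$. By (5), its cost is at most $J^*(\Lambda')$ whenever $(1-2\epsilon)\Lambda\ge2\Lambda'+A$. As $n\to\infty$, the bound on $T$ is unchanged and the upper limit of the cost is at most $J^{my}(\Lambda)$. So Theorem 2 carries over as well.

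Fewer stages suffice if a small increase in cost is allowed. Suppose $\Lambda\ge A$ and take $Q=\lceil\log_{1+\epsilon}(2N/(K\epsilon^2))\rceil$. Any location left short of its greedy count has effort at least $2\Lambda/(K\epsilon)$. By (7), such locations add at most $\epsilon J^*(\Lambda)$ to the cost. For identically distributed locations, $N/K\le m_{h,2}/(\bar p_1m_{h,1}^2)$, which is the limiting oracle gain found in [1]. The number of stages is then logarithmic in the oracle gain and bounded independently of $N$.

### C. A lower bound on the number of stages

In the generality of Theorems 1 and 4, the order $\log N$ cannot be improved by any policy.

**Proposition 2.** Fix $\rho\ge1$. For all large $N$, there is a sampling model with $A=N$, and a budget $m$, with the following property. Every policy with at most $(\log N)/(17\rho)$ stages and at most $\rho(m+A)$ samples costs more than $\rho$ times the sequential optimum with $m$ samples.

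*Proof:* See Appendix F.

## V. Conclusion

The worst-case value of planning ahead in importance-weighted search is exactly a factor 2 in total precision, and exactly 4/3 in scenes with many targets. Uncapped batching can cost much more than myopia does, and a cap on the growth of effort removes that loss in logarithmically many stages.

The results assume independent locations and a known prior. Two further questions remain open. The example for the factor 2 uses unequal priors and variances, so the sharp constant for finite scenes with identically distributed locations is only known to lie in $[4/3,2]$. Proposition 2 uses non-Gaussian samples, so Gaussian scenes may need fewer stages than Theorem 4 provides.

## Appendix A: Proof of Lemma 1

Fix $i$ and $\gamma$. Put $\tau=\tau_i(\gamma)$ and $\sigma=\tau_i(\gamma+)=\inf\{x:g_i(x)\le\gamma\}$. Then $\sigma\le\tau$, and $g_i(\sigma)=g_i(\tau)$ by continuity. By (3),

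$$\mathbb E\big[H_i\big((\alpha_i+\sigma)^{-2}-(\alpha_i+\tau)^{-2}\big)\big]=0.$$

So $H_i\mathbf 1\{\sigma<\tau\}=0$ almost surely. A second use of (3) gives $\mathbb E[g_i(\tau)\mathbf 1\{\sigma<\tau\}]=0$, and hence $\sigma=\tau$ almost surely. Thus $\tau_i$ jumps at any fixed point with probability zero. The jumps of $\tau_j$, for $j\ne i$, are countable and independent of $\tau_i$. This proves the first claim. Existence and uniqueness in (4) follow, since $\sum_i\tau_i(\Gamma+)\le\Lambda\le\sum_i\tau_i(\Gamma)$.

Now put $\eta_T=(1+\max_c\sigma_c^2\Lambda/T)^{-2}$, which tends to 1. With the posterior held fixed, adding effort at most $\Lambda/T$ multiplies a marginal value by a factor in $[\eta_T,1]$. So under GA or LA, a location receives effort in a stage only if its index is at least $\eta_T$ times the largest index.

Fix a sample path, and let $\boldsymbol\lambda$ be a subsequential limit of the cumulative allocations. We claim that

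$$\lambda_i<\tau_i(\gamma)\text{ for some }i\quad\Longrightarrow\quad\lambda_j\le\tau_j(\gamma)\text{ for all }j. \tag{10}$$

For large $T$ in the subsequence, location $i$ has index at least $\gamma$ in every stage. Given $y>\tau_j(\gamma)$, continuity provides a nondegenerate interval in $[0,y)$ on which $g_j\le\gamma'<\gamma$. For large $T$, we have $\eta_T\gamma>\gamma'$, and $\Lambda/T$ is less than the length of this interval. The effort at $j$ then cannot step over the interval, and it stops on entering it. Hence $\lambda_j\le y$, which proves (10).

We have $\sum_i\lambda_i=\Lambda$. For $\gamma>\Gamma$ we have $\sum_j\tau_j(\gamma)<\Lambda$, so (10) forces $\lambda_i\ge\tau_i(\gamma)$ for all $i$. If some $\lambda_j>\tau_j(\Gamma)$, then (10) forces $\lambda_i\ge\tau_i(\Gamma)$ for all $i$, and the sum would exceed $\Lambda$. So $\boldsymbol\lambda$ satisfies (4). The costs converge because the losses are bounded. ∎

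## Appendix B: Proof of Theorem 1

Put $D=n-m$ and $\kappa=\max\{1,(m+A)/D\}$. Number the greedy steps $t=0,\dots,n-1$. Let $I_t$ be the location sampled at step $t$, and let $n_i(t)$ be the count at $i$ before that step. Define the nonincreasing sequence

$$\Gamma_t=\min_{u\le t}\Delta_{I_u}(n_{I_u}(u)).$$

*Step 1: the running minimum separates the indices.* We claim that

$$\Delta_i(n_i(t))\le\Gamma_t\le\Delta_{I_t}(n_{I_t}(t))\qquad\text{for all }i\ne I_t. \tag{11}$$

Let $u\le t$ attain the minimum. At step $u$, every index is at most $\Gamma_t$. From then on, at most one index exceeds $\Gamma_t$. This is because only the sampled location changes its index, and an index that alone exceeds $\Gamma_t$ must be the one sampled. The claim follows.

*Step 2: a pathwise comparison.* For each $i$,

$$\begin{aligned}\ell_i(n_i)-\kappa\ell_i(m_i)\le{}&\sum_{t=m}^{n-1}\mathbf 1\{I_t\ne i,\ n_i(t)<m_i\}\,d_i(n_i(t)+n-t-1)\\&-\kappa\sum_{t=0}^{n-1}\mathbf 1\{I_t=i,\ n_i(t)\ge m_i\}\,d_i(n_i(t)).\end{aligned} \tag{12}$$

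If $n_i\ge m_i$, the second sum telescopes to $\ell_i(m_i)-\ell_i(n_i)$. Then (12) holds because $\kappa\ge1$ and the first sum is nonnegative.

If $n_i<m_i$, the second sum vanishes. Let $v_i(t)=n_i(t)+n-t$, the count that $i$ would reach if it received all remaining samples. This count drops by one exactly when $I_t\neq i$, and it ends at $n_i$. So the first sum equals $\ell_i(n_i)-\ell_i(v_i(m))$. Since $v_i(m)\ge D$ and $m_i\le m$, we have $\ell_i(v_i(m))\le\ell_i(D)\le\kappa\ell_i(m_i)$. This proves (12).

*Step 3: taking expectations.* For $u>1$ and integers $j\ge0$, let

$$w(u,j)=\frac{(u-1)u}{(u+j-1)(u+j)}.$$

This is nondecreasing in $u$ and decreasing in $j$, and $\sum_{j\ge0}w(u,j)=u$. Since $\alpha_i\le a_i$,

$$d_i(k+j)\le w(a_i+k+1,j)\,d_i(k).$$

Apply this bound to the first sum in (12), and split every term according to the value $k$ of $n_i(t)$. Each term is then a constant times $d_i(k)$ times an indicator. The indicator is determined by the first $k$ samples at $i$, the samples elsewhere, and the randomization. By independence of the locations, $d_i(k)$ may be replaced by $\Delta_i(k)$ inside the expectation.

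After this replacement, use (11), and in the first sum use $k+1\le m_i$. Summing over $i$ gives

$$\mathbb E\sum_i\big[\ell_i(n_i)-\kappa\ell_i(m_i)\big]\le\mathbb E\Big[\sum_{t=m}^{n-1}\Gamma_tW_t-\kappa\sum_{t\in\mathcal S}\Gamma_t\Big], \tag{13}$$

where

$$W_t=\sum_{i:\,m_i\ge1}w(a_i+m_i,\,n-t-1),\qquad\mathcal S=\{t:n_{I_t}(t)\ge m_{I_t}\}.$$

*Step 4: rearrangement.* The sequence $W_t$ is nondecreasing, and $\sum_{t=m}^{n-1}W_t\le A+m\le\kappa D$. At most $m$ steps lie outside $\mathcal S$, so $|\mathcal S|\ge D$. Since $\Gamma_t$ is nonnegative and nonincreasing, Chebyshev's sum inequality gives

$$\sum_{t=m}^{n-1}\Gamma_tW_t\le\frac1D\sum_{t=m}^{n-1}W_t\sum_{t=m}^{n-1}\Gamma_t\le\kappa\sum_{t=m}^{n-1}\Gamma_t\le\kappa\sum_{t\in\mathcal S}\Gamma_t.$$

So the right side of (13) is at most zero. ∎

## Appendix C: Proof of Theorem 2

Let $\Gamma$ be the level for budget $\Lambda$. Put $\hat\lambda_i=\tau_i(\Gamma)$ and $S=\sum_i\hat\lambda_i\ge\Lambda$. This allocation is admissible, because left-continuity gives

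$$\{\hat\lambda_i<x\}=\bigcup_{\gamma\in\mathbb Q,\ \gamma>0}\Big\{\tau_i(\gamma)<x,\ \sum_j\tau_j(\gamma)\ge\Lambda\Big\}\in\mathcal G_i(x).$$

By continuity, $g_i(\hat\lambda_i)\le\Gamma$, with equality if $\hat\lambda_i>0$. Using $\alpha_i\le a_i$ and (3),

$$J(\hat{\boldsymbol\lambda})\le\sum_i\mathbb E\big[(a_i+\hat\lambda_i)g_i(\hat\lambda_i)\big]\le\mathbb E[\Gamma(A+S)]. \tag{14}$$

Let $\boldsymbol\lambda'$ be admissible with $\sum_i\lambda_i'\le\Lambda'$. The inequality $(x+y)^2\ge4xy$, with $x=\alpha_i+\lambda_i'$ and $y=\hat\lambda_i-\lambda_i'$, gives

$$\ell_i(\lambda_i')\ge4(\hat\lambda_i-\lambda_i')^+\frac{H_i}{(\alpha_i+\hat\lambda_i)^2}.$$

The factor $(\hat\lambda_i-\lambda_i')^+$ is $\mathcal G_i(\hat\lambda_i)$-measurable and vanishes when $\hat\lambda_i=0$. By (3),

$$J(\boldsymbol\lambda')\ge4\,\mathbb E\Big[\Gamma\sum_i(\hat\lambda_i-\lambda_i')^+\Big]\ge4\,\mathbb E[\Gamma(S-\Lambda')]. \tag{15}$$

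The ratio $(A+S)/(S-\Lambda')$ decreases in $S$, and $S\ge\Lambda$. So (14) and (15) yield

$$J(\hat{\boldsymbol\lambda})\le\frac{\Lambda+A}{4(\Lambda-\Lambda')}J^*(\Lambda').$$

Next, the myopic allocation with budget $\Lambda+L$ gives location $i$ at least $\min\{\hat\lambda_i,L\}$. There are two cases.

- If $S<\Lambda+L$, the new level is below $\Gamma$. By (4), every location receives at least $\hat\lambda_i$.
- Otherwise the level is still $\Gamma$, and exactly one $\tau_i$ jumps there. That location receives all of the additional $L$. Every other location $j$ receives $\hat\lambda_j$.

Since $\ell_i(\min\{\hat\lambda_i,L\})\le\ell_i(\hat\lambda_i)+H_i/L$, this proves (8).

For (9), put $k=K^{-1/2}$ and $U=\Lambda'+A$. Apply (8) with $\Lambda_1$ in place of $\Lambda$, where

$$\Lambda_1+A=\tfrac23(2+k)U,\qquad L=\Lambda-\Lambda_1.$$

Condition (9) says that $L\ge\frac23k(1+2k)U$. By (7),

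$$\frac{J^{my}(\Lambda)}{J^*(\Lambda')}\le\frac{2+k}{2(1+2k)}+\frac{3k}{2(1+2k)}=1.\qquad∎$$

## Appendix D: Proofs of Theorem 3 and Proposition 1

All the examples use one family of priors. Put $s(x)=x/(1+x)$ and fix $x_0>0$. For large $\mu$, let

$$p=\exp\big(-\mu^2s(x_0)/2\big).$$

A *hard location* holds a target with probability $p$. The target has amplitude $\mathcal N(\mu,1)$ and importance $p^{-2}$. The likelihood ratio and the index at such a location are

$$Z(x)=\frac{1}{\sqrt{1+x}}\exp\frac{Y(x)^2+2\mu Y(x)-\mu^2x}{2(1+x)},$$

$$g(x)=\frac{p^{-2}}{(1+x)^2}\cdot\frac{pZ(x)}{1-p+pZ(x)}\ge\frac{\min\{p^{-2},Z(x)/p\}}{2(1+x)^2}.$$

In particular, $g(0)=1/p$.

**Lemma 2.** (i) For each $\gamma>0$, a hard location satisfies $\liminf_{\mu\to\infty}\mathbb E\tau(\gamma)\ge x_0+\gamma^{-1/2}$.

(ii) Let $r'>x_0$, and let $J_3$ be the optimal three-stage cost for $N$ hard locations with budget $Nr'$. Then $\limsup_{\mu\to\infty}\limsup_{N\to\infty}J_3/N\le1/(r'-x_0)$.

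*Proof:* (i) Given no target, $\mu^{-2}\log(Z(x)/p)\to[s(x_0)-s(x)]/2$ uniformly on compact sets. So for each $x<x_0$, we have $\tau(\gamma)\ge x$ with probability tending to one.

Given a target, $1/Z$ is a positive martingale. By the maximal inequality, with probability at least $1-2/\mu$, we have both $Z\ge1/\mu$ on $[0,1]$ and $Z\ge Z(1)/\mu$ on $[1,\infty)$. Also $\mu^{-2}\log Z(1)\to1/2>s(x_0)/2$ in probability. Hence, in probability, $g\to\infty$ uniformly on $[0,1]$, and the posterior probability of a target tends to one uniformly on $[1,\infty)$. So for each $b<\gamma^{-1/2}$, we have $\tau(\gamma)\ge b/p$ with probability tending to one. Weighting the two cases by $1-p$ and $p$ proves (i).

(ii) Choose $x_1\in(x_0,r')$ and $0<b<r'-x_1$. Choose $\beta\in(0,1)$ with $(1-\beta)^2s(x_1)>s(x_0)$, and put $x_2=\max\{x_1,\beta^{-2}\}$. Say that a location *passes at $x$* if $Y(x)/x\ge\beta\mu$. Use three stages:

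1. Give every location effort $x_1$.
2. Raise the locations that pass at $x_1$ to effort $x_2$.
3. Give a further $b/p$ to those that also pass at $x_2$.

For a target, $Y(x)/x\sim\mathcal N(\mu,1/s(x))$. So it fails a test with probability at most $2\exp(-(1-\beta)^2\mu^2s(x_1)/2)=o(p)$. An empty location passes at $x_1$ with probability $o(1)$, and at $x_2$ with probability at most $e^{-\mu^2/2}=o(p)$.

As $\mu\to\infty$, the expected effort per location therefore tends to $x_1+b<r'$. The expected loss is at most $p^{-1}(o(p)+p/b)=1/b+o(1)$. Stop the policy if a stage would exceed the budget. For fixed large $\mu$, this has vanishing probability as $N\to\infty$, and the loss per location is bounded. Finally let $x_1\downarrow x_0$ and $b\uparrow r'-x_0$. ∎

*Proof of Theorem 3(a).* Use $N$ hard locations with $x_0=2r'-r$, and fix $\gamma<(r-x_0)^{-2}$. For large $\mu$, we have $g(0)>\gamma$, and Lemma 2(i) gives $\mathbb E\tau(\gamma)>r$. By the law of large numbers, $\Gamma\ge\gamma$ with probability tending to one as $N\to\infty$. On that event, $\lambda_i^{my}\le\tau_i(\gamma)$ for all $i$. Using (3) and $g(\tau(\gamma))=\gamma$,

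$$\liminf_{N\to\infty}\frac{J^{my}(Nr)}N\ge\mathbb E\,\ell(\tau(\gamma))=\gamma\,(1+\mathbb E\tau(\gamma))\ge\gamma(1+r).$$

By Lemma 2(ii), the limiting cost ratio can be made to exceed any number below

$$\frac{(1+r)(r'-x_0)}{(r-x_0)^2}=\frac{1+r}{4(r-r')}.\qquad∎$$

*Proof of Theorem 3(b).* Fix $x_0<r'$, $0<\eta<1$ and $\gamma>0$. To $N$ hard locations add a location 0, and put $a_0=\eta N$. With probability $1/N$, location 0 holds a target with amplitude $\mathcal N(1,1/a_0)$ and importance $N\gamma a_0^2$. Otherwise it is empty. Then $\mathbb EH_0=\gamma a_0^2$, $g_0(0)=\gamma$ and $A\le2N$.

If $\lambda_0^{my}>0$, then $\Gamma\le\gamma$, so each hard location receives at least $\tau_i(2\gamma)$. For large $\mu$, Lemma 2(i) shows that $\sum_{i\ge1}\tau_i(2\gamma)\ge Nx_0$ with probability tending to one. This event is independent of $H_0$, and on it $\lambda_0^{my}\le N(r-x_0)$. Hence

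$$\liminf_{N\to\infty}\frac{J^{my}(Nr)}N\ge\frac{\gamma\eta^2}{\eta+r-x_0}.$$

A competing policy first spends $\sqrt N$ at location 0, and declares a target if the measurement exceeds $1/2$. Both error probabilities tend to zero. If it declares a target, it spends the rest of the budget there. That event has vanishing probability, so the hard locations contribute $o(N)$ to the cost on it. Otherwise it runs the policy of Lemma 2(ii), whose budget slack absorbs the initial $\sqrt N$. Thus

$$\limsup_{\mu\to\infty}\limsup_{N\to\infty}\frac{J^*(Nr')}N\le\frac{\gamma\eta^2}{\eta+r'}+\frac1{r'-x_0}.$$

Let $\gamma\to\infty$, and then $\eta\downarrow0$ and $x_0\uparrow r'$. The ratio of the two bounds tends to $r'/(r-r')$. ∎

*Proof of Theorem 3(c).* Take $2N$ hard locations with $x_0<\epsilon$. Add $N$ locations known to hold targets of variance 1 and importance $4/p$. Then $A=3N$.

With budget $Nr$, where $r=1-\epsilon$, the level is $4/(p(1+r)^2)>1/p$. So the myopic allocation never samples a hard location, and its cost is $(N/p)(2+4/(1+r))$. The second factor exceeds 4. A policy that ignores the known targets and applies Lemma 2(ii) with budget $2N\epsilon$ has cost at most $4N/p+O(N)$ for large $N$. The implied constant is bounded as $\mu\to\infty$, so this cost is smaller for large $\mu$ and $N$. ∎

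*Proof of Proposition 1.* Put $x=r/T$, and use $N$ hard locations with $x<x_0<r'$. By symmetry and strict convexity, the first GA stage gives effort $x$ to every location. Let $\pi_i$ be the resulting posterior probability of a target. For $k=1,\dots,T$, put $y_k=4^{-k}s(x)$ and

$$\mathcal V_k=\{i:0\le Y_i(x)\le y_k\mu\},\qquad\mathcal U_k=\{i:y_k\mu/2\le Y_i(x)\le y_k\mu\}.$$

On $\mathcal V_1$ we have $Z_i(x)\le1$, so $pZ_i(x)\le\pi_i\le2pZ_i(x)$ for large $\mu$. Hence for $i\in\mathcal U_k$ and $j\in\mathcal V_{k+1}$,

$$\sqrt{\pi_i/\pi_j}-1\ \ge\ R_k:=\tfrac12\exp\frac{\mu^2y_k}{8(1+x)}-1.$$

Also $\Pr(i\in\mathcal U_k)\ge\exp(-\mu^2y_k^2/(8x)-o(\mu^2))$. Since $y_k<s(x)$, it follows that $R_k\Pr(i\in\mathcal U_k)\to\infty$ as $\mu\to\infty$. Fix a large $\mu$. With probability tending to one as $N\to\infty$, we have $R_k|\mathcal U_k|>Nr$ for all $k\le T$.

On this event, we show by induction that every location in $\mathcal V_k$ still has effort $x$ after stage $k$. This is true for $k=1$. Suppose it holds for $k$, and that stage $k+1$ gives effort to some $j\in\mathcal V_{k+1}$. By optimality, the effort $e_i$ given in that stage to each $i\in\mathcal U_k$ satisfies

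$$\frac{\pi_i}{(1+x+e_i)^2}\le\frac{\pi_j}{(1+x)^2}.$$

So $e_i\ge R_k$ for all $i\in\mathcal U_k$, which exceeds the budget.

The locations in $\mathcal V_T$ therefore end with effort $x$. As $N\to\infty$, the lower limit of the GA cost per location is at least

$$\frac{\mathbb E\big[Z(x)\mathbf 1\{0\le Y(x)\le y_T\mu\}\mid\text{no target}\big]}{p(1+x)}\ge\frac{\frac12-o(1)}{(1+x)^{3/2}}\exp\frac{\mu^2[s(x_0)-s(x)]}2.$$

This tends to infinity with $\mu$. By Lemma 2(ii), the optimal three-stage cost per location stays bounded. ∎

## Appendix E: Proof of Theorem 4

Let the pair $(i,k)$ denote the $(k+1)$th sample at $i$. Order the pairs by decreasing $\underline\Delta_i(k)$, then increasing $i$, then increasing $k$.

Taking the samples in this order is a greedy rule. If a sample leaves $\Delta_i>\underline\Delta_i$, then $\underline\Delta_i$ has not changed, and $i$ is chosen again. So every location other than the chosen one has $\Delta_j=\underline\Delta_j$. The chosen location has the largest $\underline\Delta$, and hence the largest $\Delta$. Let $n_i$ be the counts of this rule after $n$ samples.

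During Algorithm 1, call $i$ *unfinished* if $k_i<n_i$. This holds exactly when $(i,k_i)$ is among the first $n$ pairs. So the algorithm serves all unfinished locations before any others.

A location that begins a local stage unfinished ends it with at most $k_i+1+\epsilon k_i\le(1+\epsilon)n_i$ samples. Hence at most $(1+\epsilon)n/M$ local stages devote all $M$ sensors to unfinished locations. There are at least $Q$ other local stages. In each of them, every unfinished location receives its full quota, which multiplies its count by at least $1+\epsilon$. A location that is still unfinished at the end therefore has at least $(1+\epsilon)^Q\epsilon n/N$ samples.

The total number of samples is at most

$$(\epsilon n+N)+QM+(1+\epsilon)n+M\le(1+5\epsilon)n.\qquad∎$$

## Appendix F: Proof of Proposition 2

Let $R=\lfloor N^{1/4}\rfloor$. Let the $S_i$ be independent positive integers with $\Pr(S_i>k)=1/(k+1)$. Put $\alpha_i=a_i=1$ and $H_i=\mathbf 1\{S_i>R\}$. The $k$th sample at $i$ is $\mathbf 1\{S_i>\min(k,R)\}$. Put $m=\lceil N(2+\log R)\rceil$.

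Consider the sequential policy that samples each location until it sees a zero or has $R$ samples, stopping if the budget runs out. The number of samples needed at one location has mean at most $1+\log R$ and variance at most $R^2$. By Chebyshev's inequality, the budget is insufficient with probability at most $R^2/N$. So the optimal cost is at most $N/(R+1)^2+R^2\le2N/R^2$.

Now take a $T$-stage policy. Fix $i$, and condition on the other locations and on any randomization. Let $y_t$ be the count at $i$ after stage $t$ if all samples at $i$ equal one, truncated at $R$, with $y_0=0$. If $S_i>y_t$, then stage $t+1$ takes at least $y_{t+1}-y_t$ samples at $i$. By the arithmetic–geometric mean inequality, the conditional expected count at $i$ is at least

$$\sum_{t=0}^{T-1}\frac{y_{t+1}-y_t}{1+y_t}\ge T\big((1+y_T)^{1/T}-1\big)\ge\frac{\log^2(1+y_T)}{2T}.$$

Suppose the event $1+y_T\ge R/(16\rho)$ has probability at least $1/2$, averaged over $i$. Then the expected total count is at least $(1-o(1))N(\log N)^2/(64T)$. For $T\le(\log N)/(17\rho)$ and large $N$, this exceeds the budget $\rho(m+N)=(1+o(1))\rho N(\log N)/4$.

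So the complementary event has average probability greater than $1/2$. On it, a location with $H_i=1$ receives exactly $y_T$ samples, and $H_i$ is independent of $y_T$. The cost is therefore at least

$$\frac N2\cdot\frac1{R+1}\cdot\frac{16\rho}R>\rho\,\frac{2N}{R^2}.\qquad∎$$
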